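# Sharp Error Estimates for Ray Effects in Physics Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics informed neural networks (PINNs) for radiative transfer treat the angle as a continuous variable, except in the scattering integral, where they use a quadrature rule. We determine the error that remains after perfect training. With $n$ Gauss points per angle, bounded measurable coefficients and a source in $L^p$, $2\le p\le\infty$, the worst-case $L^2$ error has exact order $n^{-1}(\log n)^{1/p}$. For the incident radiation of the classical discrete ordinate method, the exact order is $n^{-1}(\log n)^{1/2+1/p}$. The logarithms are forced by Besicovitch sets. We also show that the usual loss does not control the error, and that adding the residual at the quadrature nodes repairs it.

## 1 Introduction

Radiative transfer describes the passage of light and neutral particles through atmospheres, tissue and reactor cores. In the stationary monochromatic case, the *radiative intensity* $u(x,\omega)$ satisfies
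$$\omega\cdot\nabla_xu+(k+\sigma)u=\sigma\int_S\Phi(\omega,\omega')u(x,\omega')\,d\mu(\omega')+f.\tag{1.1}$$
Here $x\in D\subset\mathbb R^d$, $\omega\in S=\mathbb S^{d-1}$, and $\mu$ is normalized surface measure. The data are the *absorption coefficient* $k(x)$, the *scattering coefficient* $\sigma(x)$, the *kernel* $\Phi$ and the *source* $f(x)$.

The *discrete ordinate method* (DOM) keeps finitely many directions, and this produces the artifacts known as *ray effects* [2]. Mishra and Molinaro [1] instead represent $u$ by a neural network and minimize the residual of (1.1) over the whole sphere. Only the scattering integral is replaced by a Gauss rule, with $N$ nodes. In their bound on the squared generalization error this costs $N^{-2s}$, where $s$ is the order of the rule. However, the constant in front depends on derivatives of the trained network, which the loss does not control. This leaves a basic question: *how far is a perfectly trained PINN from the solution?*

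The existing theory of the DOM does not answer it. The multidimensional estimates of Johnson and Pitkäranta [3] and Asadzadeh [4, 5] concern homogeneous model problems, and analyses such as [7] assume regularity of the solution. For heterogeneous media, the closest result I know is that of Graham, Parkinson and Scheichl [6]. They prove first order convergence in *slab geometry* for piecewise Hölder coefficients and leave higher dimensions open. Li, Tang and Yang [8] document the low angular regularity behind ray effects and propose random nodes.

This paper makes the following contributions.

- We prove first order convergence, up to logarithms, for both the perfectly trained PINN and the DOM. The result holds in every dimension, and the coefficients need only be bounded.
- We prove matching lower bounds, including the powers of the logarithm. They hold for all rules in two dimensions and all product rules in three.
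- We give a generalization error bound that contains no norm of the network. It requires one additional term in the loss, and it is false without that term.

Section 2 states the results and Section 3 discusses them. The proofs are in the appendices.

## 2 PINNs with a discrete scattering integral

### 2.1 The model

Let $D\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, and fix $M>0$. A *medium* is a pair of measurable functions $k,\sigma\ge0$ with $a:=k+\sigma\le M$. We impose $u=0$ on the inflow boundary $\partial_\omega D=\{x\in\partial D:\omega\cdot\mathbf n(x)<0\}$. The kernel is
$$\Phi(\omega,\omega')=\sum_{l=1}^{l_0}d_lY_l(\omega)Y_l(\omega')\ge0,\qquad\int_S\Phi(\omega,\omega')\,d\mu(\omega')=1,$$
with smooth real $Y_l$. This includes isotropic scattering and nonnegative Legendre sums.

The positive constants $C,c,h_0$ depend only on $D,M,\Phi$. We write $\|\cdot\|$ for the $L^2$ norm in $x$, and $\|\cdot\|_\nu$ for the norm of $L^2(dx\,d\nu(\omega))$.

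Extend functions on $D$ by zero. The inverse of $\omega\cdot\nabla+a$ with zero inflow is
$$A_\omega q(x)=\int_0^\infty\exp\Big(-\int_0^sa(x-r\omega)\,dr\Big)q(x-s\omega)\,ds,\qquad x\in D,\tag{2.1}$$
and $A_\omega^*=A_{-\omega}$. The operator $A$ applies $A_\omega$ in each direction.

### 2.2 Quadrature rules

A *rule* is a probability measure $\mu_N=\sum_{i=1}^Nw_i\delta_{\omega_i}$ on $S$.

- It has *mesh $h$* if some measure $\Pi$ on $S\times S$, with marginals $\mu$ and $\mu_N$, is supported in $\{|\omega-\omega'|\le h\}$.
- It *lies on $n$ meridians* if the projections of its nodes to the first two coordinates lie on $n$ lines through the origin. For $d=2$, every $n$-point rule does.

The *Gauss rule* uses $n$ Gauss–Legendre or equispaced points in the azimuth and, for $d=3$, $n$ Gauss–Legendre points in the cosine of the polar angle. It lies on $n$ meridians and has mesh $C/n$. Indeed, the Gauss weights are the lengths of consecutive intervals whose endpoints interlace the nodes [15, Theorem 3.41.1], and the arccosines of the nodes leave gaps $O(1/n)$ in $[0,\pi]$ [15, Theorem 6.21.2].

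Put $K_\nu U=\int\Phi(\cdot,\omega')U(x,\omega')\,d\nu(\omega')$. Define $u$ and $u_N$, *for every* $\omega\in S$, by
$$u=A(\sigma K_\mu u+f),\qquad u_N=A(\sigma K_{\mu_N}u_N+f).\tag{2.2}$$
Call the rule *stable* if $\Phi\equiv1$ or if it has mesh $h\le h_0$. For stable rules, Lemma A.1 shows that (2.2) is uniquely solvable. At the nodes, $u_N$ is the DOM solution. The exact and DOM *incident radiations* are
$$G=\int_Su\,d\mu,\qquad G_N=\int_Su_N\,d\mu_N.$$

### 2.3 Residuals and loss functions

For $U\in C^1(\overline D\times S)$, set
$$\mathcal R(U)=\omega\cdot\nabla U+aU-\sigma K_{\mu_N}U-f,$$
$$\mathcal L_\nu(U)^2=\|\mathcal R(U)\|_\nu^2+\int_S\|U(\cdot,\omega)\|^2_{L^2(\partial_\omega D)}\,d\nu.$$
The algorithm of [1] minimizes a quasi-Monte Carlo approximation of $\mathcal L_\mu^2$ over tanh networks. We take the integrals in the loss exactly, in order to isolate the scattering quadrature.

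### 2.4 Estimates on the quadrature error

**Theorem 2.1.** *Let the rule have mesh $h\le h_0$, put $\ell=\log(1/h)$, and let $2\le p\le\infty$. For every medium,*
$$\|u_N-u\|_\mu\le Ch\,\ell^{1/p}\|f\|_{L^p},\qquad\|G_N-G\|\le Ch\,\ell^{1/2+1/p}\|f\|_{L^p}.$$

**Theorem 2.2.** *Let a stable rule lie on $n\ge2$ meridians, and let $2\le p\le\infty$. With suprema over all media and all $\|f\|_{L^p}\le1$,*
$$\sup\|u_N-u\|_\mu\ge c\,\frac{(\log n)^{1/p}}n,\qquad\sup\|G_N-G\|\ge c\,\frac{(\log n)^{1/2+1/p}}n.$$

For the Gauss rule, the two theorems match for every $p$.

### 2.5 Estimates on the generalization error

**Theorem 2.3.** *Let the rule have mesh $h\le h_0$ and let $f\in L^p$, $2\le p\le\infty$.*

*(a) Every $U\in C^1(\overline D\times S)$ satisfies $\|U-u_N\|_\mu\le C(\mathcal L_\mu(U)+\mathcal L_{\mu_N}(U))$. Consequently*
$$\|U-u\|_\mu\le C\Big(\mathcal L_\mu(U)+\mathcal L_{\mu_N}(U)+h\,\ell^{1/p}\|f\|_{L^p}\Big).\tag{2.3}$$

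*(b) There are tanh networks $U_j$ with $\mathcal L_\mu(U_j)+\mathcal L_{\mu_N}(U_j)\to0$.*

*(c) There are also tanh networks with $\mathcal L_\mu(U_j)\to0$ and $\|U_j-Af\|_\mu\to0$.*

**Remark 2.4.** By (a) and (b), $u_N$ is the perfectly trained PINN. By Theorem 2.2, the last term of (2.3) is optimal for the Gauss rule. In three dimensions, with $N=n^2$, the term $N^{-2s}$ of [1] therefore becomes exactly $N^{-1}(\log N)^{2/p}$ once the constant may depend only on the size of the data. ∎

**Remark 2.5.** The limit $Af$ in (c) omits all scattered radiation. It is independent of $N$, and it differs from $u$ whenever $f\ge0$ and $\sigma$ are both nontrivial. So $\mathcal L_{\mu_N}$ cannot be dropped from (2.3). This does not contradict [1], whose constants are unbounded along such a sequence. ∎

**Remark 2.6.** Comparing intensities in neighbouring directions gives only the order $h^{1/2}$; see (B.8). The second half order comes from the adjoint equation. The main work is to obtain both halves for rough coefficients without losing any further logarithm. ∎

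## 3 Discussion

A continuous angular variable does not free a PINN from ray effects. In the worst case, perfect training improves on the DOM incident radiation by exactly a factor $\sqrt{\log n}$. For training, the practical conclusion is that the quadrature directions should be included among the collocation points.

The extremal media consist of thin laminated channels, each aligned with one meridian of the rule. The exact equation averages the laminations out, as in the homogenization theory of Dumas and Golse [13], but the discrete directions stream along them. A Besicovitch arrangement lets a single small source illuminate all the channels. These media depend on the rule, so a fixed smooth medium may give faster convergence.

Two questions remain open here.

- In three dimensions, Theorem 2.2 is sharp for product rules. It does not exclude better rules with $n^2$ nodes on many more than $n$ meridians.
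- The constants grow with the optical thickness. The diffusion limit, nonzero inflow, and dependence on time or frequency are not treated.

## Appendix A. Estimates on the quadrature error

After a dilation, assume $\operatorname{diam}D\le1$. Take $h_0\le1/e$. The first lemma is a standard contraction estimate; compare [14].

**Lemma A.1.** *Let $\nu=\mu$, or let $\nu$ be a stable rule. The equation $U=A\sigma K_\nu U+r$ has a unique solution in $L^2(dx\,d\nu)$. It is given by the Neumann series, and $\|U\|_\nu\le C\|r\|_\nu$. The same holds with $A^*$ in place of $A$.*

*Proof.* The functions $A_{\pm\omega}\sigma$ are bounded by $\vartheta=1-e^{-M}$. By Cauchy–Schwarz,
$$\int\sigma|A_\omega(\sigma^{1/2}\phi)|^2\le\int\sigma(A_\omega\sigma)(A_\omega\phi^2)\le\vartheta^2\|\phi\|^2.$$
Schur's test gives $\|K_\nu\|\le\sup_\omega\int\Phi\,d\nu$, which equals $1$ or is at most $1+Ch_0$. Thus $\sigma^{1/2}A\sigma^{1/2}K_\nu$ is a strict contraction for small $h_0$, and the Neumann series converges geometrically. ∎

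For functions on $\mathbb R^d$, define
$$\|f\|_*=\inf\big\{\sqrt\ell\,\|\psi'\|+\|\psi''\|_{H^{1/2}}:\ |f|\le\psi'+\psi''\big\}.$$
If $f$ is supported in $D$, then
$$\|f\|\le\|f\|_*\le C\ell^{1/p}\|f\|_{L^p}.\tag{A.1}$$
For the second inequality, let $\|f\|_{L^p}=1$ and $t=\ell^{1/p}$. Take $\psi'=|f|1_{|f|>t}$, which satisfies $\sqrt\ell\|\psi'\|\le t$, and let $\psi''$ be $t$ times a fixed cutoff.

The next lemma is a form of velocity averaging [9]; for discrete velocities compare [17].

**Lemma A.2.** *If $\nu=\mu$ or $\nu$ has mesh $h$, then $\big\|\int|A_{\pm\omega}\chi(\cdot,\omega)|\,d\nu\big\|_*\le C\|\chi\|_\nu$.*

*Proof.* The integral is dominated by $\psi=e\int(1\pm\omega\cdot\nabla)^{-1}|\chi|\,d\nu$. For unit vectors $\theta$ we have $\nu\{|\omega\cdot\theta|\le\epsilon\}\le C(\epsilon+h)$. Hence
$$\int\frac{d\nu}{1+(\omega\cdot\xi)^2}\le C\Big(h+\frac1{1+|\xi|}\Big).$$
By Cauchy–Schwarz and Plancherel, the part of $\psi$ with $|\xi|\le1/h$ has $H^{1/2}$ norm at most $C\|\chi\|_\nu$. The rest has $L^2$ norm at most $C\sqrt h\|\chi\|_\nu$, and $h\ell\le1$. ∎

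The central estimate is the following. It is proved in Appendix B.

**Lemma A.3.** *For a rule of mesh $h\le h_0$ and $f,g\in L^2(D)$,*
$$\int|\langle g,(A_\omega-A_{\omega'})f\rangle|\,d\Pi\le Ch\|f\|_*\|g\|_*.$$

*Proof of Theorem 2.1.* Put $Y_0=1$. By (2.2), each $U\in\{u,u_N\}$ has the form $\sum_{l\ge0}Y_l(\omega)A_\omega q_l$. Here $q_0=f$, and $q_l=d_l\sigma\int Y_lU\,d\nu$ for $l\ge1$, with $\nu=\mu$ or $\mu_N$ respectively. Lemmas A.1 and A.2 give $\|q_l\|_*\le C\|f\|_*$.

Let $E_l(U)=\int Y_lU\,d(\mu_N-\mu)$. Since the $Y_l$ are Lipschitz, Lemma A.3 gives
$$|\langle g,E_l(U)\rangle|\le Ch\|f\|_*\|g\|_*.\tag{A.2}$$
The error $w=u_N-u$ satisfies two identities:
$$w=A\sigma\Big(K_\mu w+\sum_{l\ge1}d_lY_lE_l(u_N)\Big)=A\sigma\Big(K_{\mu_N}w+\sum_{l\ge1}d_lY_lE_l(u)\Big).$$

Let $V=A^*(\sigma K_\mu V+w)$. The first identity gives
$$\|w\|_\mu^2=\sum_{l\ge1}d_l\langle g_l,E_l(u_N)\rangle,\qquad g_l=\sigma\int Y_lV\,d\mu.$$
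Lemmas A.1 and A.2 give $\|g_l\|_*\le C\|w\|_\mu$. Thus $\|w\|_\mu\le Ch\|f\|_*$.

Next, (A.1) and (A.2) give $\|E_l(u)\|\le Ch\sqrt\ell\|f\|_*$. By the second identity and Lemma A.1, $\|w\|_{\mu_N}$ obeys the same bound. So does $G_N-G=\int w\,d\mu_N+E_0(u)$. Now apply (A.1). ∎

## Appendix B. Estimates on transport in neighbouring directions

### B.1 Reduction to a slab

Cover $S$ by the sets $\{\pm\omega_i\ge d^{-1/2}\}$, where the subscript now denotes a coordinate. After a rigid motion, it suffices to restrict $\Pi$ to $\omega_d\ge d^{-1/2}$ and to assume that $D$ lies in the slab $\{(z,t):z\in\mathbb R^{d-1},\ 0\le t\le1\}$.

Write $\omega=(v,1)/\gamma(v)$ with $\gamma(v)=\sqrt{1+|v|^2}$. For small $h_0$, $\Pi$ becomes a measure on a bounded set of pairs $(v,v')$. Its first marginal has bounded density, and $\eta:=v'-v$ satisfies $|\eta|\le Ch$.

For a cube $B$ of side $r\in[h,1]$, let $\Pi_B$ be the restriction of $\Pi$ to pairs whose segment $[v,v']$ meets $B$. For every affine hyperplane $H$ and every $\epsilon\ge0$, the bounded density gives
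$$\int d\Pi_B\le Cr^{d-1},\qquad\Pi_B\{\operatorname{dist}([v,v'],H)\le\epsilon\}\le C(\epsilon+h)r^{d-2}.\tag{B.1}$$

On $L^2(\mathbb R^d)$, put
$$L_v=1+\partial_t+v\cdot\nabla_z,\qquad T_v=L_v+\gamma a,$$
where $\gamma\in[0,C]$ is a parameter. Then $\|T_v^{-1}\|\le1$. Since $T_v^{-1}=(1-T_v^{-1}\gamma a)L_v^{-1}$, we also have
$$\|T_v^{-1}F\|\le C\|L_v^{-1}F\|.\tag{B.2}$$

For $\gamma=\gamma(v)$ we have $\langle g,A_\omega f\rangle=\gamma\langle e^tg,T_v^{-1}e^{-t}f\rangle$. Replacing $\gamma(v')$ by $\gamma(v)$ costs $O(h)$ in operator norm, and the factors $e^{\pm t}$ change $\|\cdot\|_*$ by a bounded factor. It therefore suffices to prove
$$\int|\mathcal B(f,g)|\,d\Pi\le Ch\|f\|_*\|g\|_*,\qquad\mathcal B(f,g):=\langle g,(T_v^{-1}-T_{v'}^{-1})f\rangle,\tag{B.3}$$
with $\gamma=\gamma(v)$ in both operators.

We will use only that $a,f,g$ are supported in the slab and that $0\le a\le M$. The reflection $(z,t)\mapsto(-z,1-t)$ then transfers every estimate to the adjoint operators.

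Fix a radial Schwartz probability density $\rho$ on $\mathbb R^{d-1}$ whose Fourier transform is supported in the unit ball, and let $\rho_h=h^{1-d}\rho(\cdot/h)$. Let $(\zeta,\tau)$ be dual to $(z,t)$, and put
$$f^\flat=\rho_h*_zf,\qquad f^\sharp=f-f^\flat,\qquad\kappa(\zeta)=\int(1-\cos y\cdot\zeta)\rho_h(y)\,dy.$$
Then $\widehat{f^\sharp}=\kappa\hat f$ and $\kappa\asymp\min(1,h^2|\zeta|^2)$. Finally, let $\delta_yF(z,t)=F(z+y,t)-F(z,t)$.

### B.2 A weighted X-ray estimate

Call a measure $\Lambda$ on pairs $(v,y)$ with $|v|\le C$ *admissible* if, for all cubes $B$ of side $r\in[h,1]$, all $R>0$ and all $(\zeta,\tau)$,
$$\Lambda\{v\in B,\ |y|>R\}\le\frac{Cr^{d-1}}R,\qquad\int_{v\in B}\frac{|e^{iy\cdot\zeta}-1|^2}{1+(\tau+v\cdot\zeta)^2}\,d\Lambda\le Cr^{d-2}.\tag{B.4}$$

**Lemma B.1.** *If $\Lambda$ is admissible, then $\int\sup_\gamma\|\delta_yT_v^{-1}f^\flat\|^2\,d\Lambda\le C\|f\|_*^2$.*

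*Proof.* Convolve a nearly optimal majorant of $|f|$ with $\rho_h$. This gives $\psi\ge|f^\flat|$ with Fourier support in $|\zeta|\le1/h$. Let $\psi_0$ be its part in $|\zeta|\le1$, and $\psi_j$ its part in $2^{j-1}<|\zeta|\le2^j$. Only the $O(\ell)$ indices with $2^j\le2/h$ occur, so
$$\sum_j\|\psi_j\|\le C\|f\|_*.$$

For an interval $I\subset[0,1]$, let $X_IF(z,v)=\int_IF(z+tv,t)\,dt$. For $t\ge1$ we have $L_v^{-1}(e^{-t}1_IF)(z+tv,t)=e^{-t}X_IF(z,v)$. Plancherel and (B.4) therefore give
$$\int_{v\in B}\Big(\|L_v^{-1}\delta_yF\|^2+\|X_I\delta_yF\|^2_{L^2(dz)}\Big)d\Lambda\le Cr^{d-2}\|F\|^2.\tag{B.5}$$

*Step 1: one interval and one frequency.* We claim that, whenever $|b|\le M$,
$$\|X_I\delta_yb\cdot X_I\psi_j\|_{L^2(dz\,d\Lambda)}\le C|I|\,\|\psi_j\|_{L^2(\mathbb R^{d-1}\times I)}.\tag{B.6}$$
Translating in $t$, and in $z$ for each $v$, we may take $I=[0,\epsilon]$. Put $\lambda=2^j$ and $r=\min(1,2/(\epsilon\lambda))$, so that $r\ge h$. Tile $(z,v)$-space by boxes $Q\times B$, where $Q$ and $B$ are cubes of sides $1/\lambda$ and $r$.

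We first show that each box satisfies
$$\int_{v\in B}\int_Q|X_I\delta_yb|^2\,dz\,d\Lambda\le C\epsilon\lambda^{1-d}r^{d-2}.$$
Since $\epsilon r\le2/\lambda$, the region $|y|\le1/\lambda$ involves only the values of $b$ in a tube of length $\epsilon$ and width $C/\lambda$. Apply (B.5) to the restriction of $b$ to this tube. For $|y|>1/\lambda$, use $|X_I\delta_yb|\le2M\epsilon$ and the first condition of (B.4). This gives $C\epsilon^2\lambda^{1-d}r^{d-1}\lambda$, which suffices because $\epsilon\lambda r\le2$.

Now choose a Schwartz function $\chi(v)$, with Fourier support in the unit ball and $|\chi|\ge1$ on the range of $v$. Let $W=\chi X_I\psi_j$. Its frequencies are at most $\lambda$ in $z$ and $3/r$ in $v$.

A function with Fourier support in a fixed ball satisfies $\sum\sup|W|^2\le C\int|W|^2$, where the sum runs over unit cubes (the Plancherel–Pólya inequality). After rescaling,
$$\sum_{Q\times B}\sup_{Q\times B}|W|^2\le C(\lambda/r)^{d-1}\iint|W|^2\,dz\,dv.$$
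By Cauchy–Schwarz, or by Plancherel in the variable $v\cdot\zeta$, every $\phi\in L^2(I)$ satisfies
$$\int|\chi(v)|^2\Big|\int_Ie^{itv\cdot\zeta}\phi(t)\,dt\Big|^2dv\le C\min(\epsilon,1/|\zeta|)\int_I|\phi|^2.$$
Hence $\iint|W|^2\le C\epsilon r\|\psi_j\|^2_{L^2(\mathbb R^{d-1}\times I)}$. The three factors multiply to
$$\epsilon\lambda^{1-d}r^{d-2}\cdot(\lambda/r)^{d-1}\cdot\epsilon r=\epsilon^2,$$
which proves (B.6).

*Step 2: summation along the ray.* Let $\widetilde T_v$ be $T_v$ with $a$ translated by $y$. Then
$$\delta_yT_v^{-1}f^\flat=\widetilde T_v^{-1}\delta_yf^\flat+(\widetilde T_v^{-1}-T_v^{-1})f^\flat.$$
The first term is controlled by (B.2) and (B.5).

The second term vanishes for $t<0$. Put $\beta(t)=X_{[0,\min(t,1)]}\delta_ya$. Integration along characteristics bounds its modulus at $(z+tv,t)$, uniformly in $\gamma$, by
$$Ce^{-t}\Big(|\beta(t)|\,X_{[0,1]}\psi+\int_0^1|\beta(s)|\,\psi(z+sv,s)\,ds\Big).$$
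It suffices to bound the bracket in $L^2(dz\,d\Lambda)$, uniformly in $t$. For its first term, apply (B.6) with $I=[0,1]$ and $b=a1_{[0,t]}$, and sum over $j$.

For its second term we use the Rademacher–Menshov decomposition. The interval $[0,s)$ is a disjoint union of left halves $I^-$ of dyadic intervals $I\ni s$. The term is therefore at most $\sum_I|X_{I^-}\delta_ya|\,X_I\psi$. Apply (B.6) with $b=a1_{I^-}$, and then Cauchy–Schwarz over the $2^i$ intervals of length $2^{-i}$. The resulting bound is
$$C\sum_{i\ge0}2^{-i}\,2^{i/2}\sum_j\|\psi_j\|\le C\|f\|_*.\qquad∎$$

The sum over $j$ is the only source of the logarithm, as in Córdoba's Kakeya estimate [10].

### B.3 Proof of Lemma A.3

*Step 1: estimates of order one half.* The images of $h^{-1}d\Pi\,\rho_h(y)\,dy$ under $(v,y)$ and under $(v',y)$ are admissible. The first condition follows from (B.1) and $\int_{|y|>R}\rho_h\le Ch/R$. For the second, (B.1) gives the bound
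$$Ch^{-1}\kappa(\zeta)(h+|\zeta|^{-1})r^{d-2}\le Cr^{d-2}.$$
In particular,
$$\int\big(\|L_v^{-1}f^\sharp\|^2+\|L_{v'}^{-1}f^\sharp\|^2\big)d\Pi\le Ch\|f\|^2.\tag{B.7}$$

Using the unitary Fourier transform, define
$$[U]^2=\int\kappa|\hat U|^2=\tfrac12\int\|\delta_yU\|^2\rho_h(y)\,dy.$$
Let $U=T_v^{-1}f$ and $U'=T_{v'}^{-1}f$. We claim that
$$\int\big([U]^2+[U']^2+\|U-U'\|^2\big)d\Pi\le Ch\|f\|_*^2.\tag{B.8}$$
For the first two terms, use Lemma B.1 for $f^\flat$, and (B.2) and (B.7) for $f^\sharp$.

For the third, let $W=U-U'$ and let $P$ project onto $|\zeta|\le1/h$. Then
$$L_{v'}PW+\gamma P(aW)=\eta\cdot\nabla_zPU.$$
Pair with $PW$ and use $a\ge0$. This gives $\|PW\|\le C\|(1-P)W\|+\|\eta\cdot\nabla_zPU\|$. Hence $\|W\|\le C([U]+[U'])$, and (B.8) follows.

*Step 2: high frequencies.* Let $V=(T_v^*)^{-1}g$, $V'=(T_{v'}^*)^{-1}g$ and $\alpha=\tau+v\cdot\zeta$. Define $F,Z,Z'$ by
$$\hat F=\frac{1_{|\alpha|>h|\zeta|}}{1+i\alpha}\,\kappa\hat f,\qquad f^\sharp=L_vF+Z=L_{v'}F+Z'.$$
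Then $|\hat Z|+|\hat Z'|\le C\kappa\vartheta|\hat f|$, where $\vartheta=\min(1,h|\zeta|/|\alpha|)$. By (B.1), $\int\vartheta^2d\Pi\le Ch$ for each $(\zeta,\tau)$ with $\zeta\ne0$. By (B.7), $\int\|F\|^2d\Pi\le Ch\|f\|^2$.

Insert the two decompositions of $f^\sharp$ into $\mathcal B(f^\sharp,g)=\langle V-V',f^\sharp\rangle$ and use the equations for $V$ and $V'$. The terms $\langle g,F\rangle$ cancel, leaving
$$\mathcal B(f^\sharp,g)=-\gamma\langle a(V-V'),F\rangle+\langle V,Z\rangle-\langle V',Z'\rangle.$$
Its modulus is at most $C\|V-V'\|\|F\|+C([V]+[V'])\|\vartheta\hat f\|$. Cauchy–Schwarz and the adjoint form of (B.8) give
$$\int|\mathcal B(f^\sharp,g)|\,d\Pi\le Ch\|f\|\|g\|_*.$$
By symmetry, and since $\|f^\flat\|_*\le\|f\|_*$, we also have $\int|\mathcal B(f^\flat,g^\sharp)|\,d\Pi\le Ch\|f\|_*\|g\|$.

*Step 3: low frequencies.* We may assume that $a$ is Lipschitz in $z$. Indeed, mollifying $a$ makes the inverses converge strongly, so Fatou's lemma recovers the general case.

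For $0\le s\le1$, put $v_s=v+s\eta$, $U_s=T_{v_s}^{-1}f^\flat$ and $V_s=(T_{v_s}^*)^{-1}g^\flat$. Their $z$-gradients belong to $L^2$. The resolvent identity gives $\frac d{ds}\langle g^\flat,U_s\rangle=-\langle V_s,\eta\cdot\nabla_zU_s\rangle$. Therefore
$$|\mathcal B(f^\flat,g^\flat)|\le\int_0^1\big\||\eta\cdot\zeta|^{1/2}\hat U_s\big\|\,\big\||\eta\cdot\zeta|^{1/2}\hat V_s\big\|\,ds.\tag{B.9}$$

Let $\Lambda$ be the image of $h^{-1}d\Pi\,ds\,\theta^{-2}d\theta$, with $\theta\in\mathbb R$, under $(v_s,\theta\eta)$. The first condition of (B.4) follows from (B.1) and $|\eta|\le Ch$. Since $\int|e^{i\theta q}-1|^2\theta^{-2}d\theta=2\pi|q|$, the integral in the second condition is at most
$$\frac{2\pi}h\int\!\!\int_0^1\frac{|\eta\cdot\zeta|\,ds}{1+(\tau+v_s\cdot\zeta)^2}\,d\Pi_B=\frac{2\pi}h\int_{\mathbb R}\Pi_B\{[v,v']\cap H_q\ne\emptyset\}\,\frac{dq}{1+q^2},$$
where $H_q=\{w:\tau+w\cdot\zeta=q\}$. By (B.1), this is at most $Cr^{d-2}$.

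So $\Lambda$ is admissible, and Lemma B.1 gives
$$\int\!\!\int_0^1\big\||\eta\cdot\zeta|^{1/2}\hat U_s\big\|^2ds\,d\Pi\le Ch\|f\|_*^2.$$
The same holds for $V_s$ and $g$. By (B.9) and Cauchy–Schwarz, $\int|\mathcal B(f^\flat,g^\flat)|\,d\Pi\le Ch\|f\|_*\|g\|_*$. Together with Step 2, this proves (B.3). ∎

## Appendix C. Lower bounds on the quadrature error

We nest two copies of the Perron tree in Keich's form [11], so that the tubes overlap at both ends. The use of tubes that overlap in one region and are disjoint in another goes back to Fefferman [12].

**Lemma C.1.** *Let $m\ge1$ and $\delta=4^{-m-1}$. There are $4^m$ affine functions $b_j:[0,5]\to[-6,6]$ with $\delta$-separated slopes $s_j\in[-1,1]$ and the following properties. The strips $R_j=\{(t,y):|y-b_j(t)|<\delta/2\}$ are disjoint over $[2,3]$. Their union has area at most $C/m$ over $[0,1]$ and over $[4,5]$.*

*Proof.* For $\epsilon\in\{0,1\}^m$, put $y_\epsilon(t)=\sum_{i=1}^m\epsilon_i2^{-i}(t-i/m)$. If two sequences first differ at index $q$, and $t\ge2$, the corresponding values differ by at least
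$$2^{-q}(t-q/m)-\sum_{i=q+1}^m2^{-i}(t-i/m)\ge2^{-m}.$$

If $t\in[(q-1)/m,q/m]$, the terms with $i>q$ contribute at most $3\cdot2^{-q}/m$ in modulus. The $C2^{-m}$-neighbourhood of all the values $y_\epsilon(t)$ therefore has length at most $6/m+2C2^{q-m}$. Its integral over $t\in[0,1]$ is $O(1/m)$.

Take for the $b_j$ the functions
$$y_\epsilon(t)+2^{-m-2}y_{\epsilon'}(5-t).$$
Their slopes are $\delta$-separated. On $[2,3]$ we have $0\le y_{\epsilon'}(5-t)\le3$, so their values are $\delta$-separated there too. Over $[0,1]$, the strips lie within $C2^{-m}$ of the graphs of the $y_\epsilon$, and so cover area $O(1/m)$. Over $[4,5]$, the strips with a fixed $\epsilon$ form a sheared and reflected copy of the first construction, compressed by $2^{-m-2}$. Each of these $2^m$ copies has area $O(2^{-m}/m)$. ∎

*Proof of Theorem 2.2.* After a translation and a dilation, $D$ contains the ball of radius $50$ about the origin. Write $x=(x_1,x_2,x'')$, with $x''$ absent if $d=2$. Apply Lemma C.1 with the least $m\ge1$ such that $4^m\ge n^{1/4}$. Then $m\asymp\log n$ and $\delta\asymp n^{-1/4}$. Define the disjoint sectors
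$$S_j=\{\omega:\ \omega_1\ge1/4,\ |\omega_2/\omega_1-s_j|\le\delta/20\}.$$
Let $c_0>0$ be a small constant, to be fixed in the first case.

*Case 1: some sector has $\mu_N(S_j)\le c_0\delta$.* Let $E$ and $E'$ be the parts of
$$\{|x_2-b_j(x_1)|<\delta/20,\ |x''|<1\}$$
over $0<x_1<1$ and $4<x_1<5$ respectively. Take $f=1_E$. Every ray from $E$ to $E'$ has its direction in $S_j$. Hence, in any medium,
$$\int_S\!\int_{E'}A_\omega f\,dx\,d\mu_N\le Cc_0\delta^2,\qquad\int_S\!\int_{E'}A_\omega f\,dx\,d\mu\ge c|E||E'|\ge c\delta^2.$$
For $k=\sigma=0$ and small $c_0$, this gives $\|G_N-G\|\ge c\delta^2$.

For the intensity, take $k=0$ and $\sigma=\sigma_01_{E'}$. Fix $\sigma_0\le M$ so small that each further scattering at least halves the $L^1$ mass. The Neumann series then gives
$$\iint(u_N-Af)\,dx\,d\mu\le C\sigma_0c_0\delta^2,\qquad\iint(u-Af)\,dx\,d\mu\ge c\sigma_0\delta^2.$$
So $\|u_N-u\|_\mu\ge c\delta^2$ for small $c_0$. Since $\|f\|_{L^p}\le C$ and $\delta^2\asymp n^{-1/2}$, both claims follow in this case.

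*Case 2: every sector has $\mu_N(S_j)>c_0\delta$.* Suppose the nodes in $S_j$ occupy $n_j$ meridians, so that $\sum n_j\le n$. One of these meridians, of slope $\theta_j$, carries nodes of $S_j$ with total weight $W_j\ge c_0\delta/n_j$. By Cauchy–Schwarz,
$$\delta\sum_jW_j\ge c_0\delta^2\,\frac{16^m}n\ge\frac cn.\tag{C.1}$$

Let $R=\{x:(x_1,x_2)\in\bigcup_jR_j\}$, and put
$$f=1_{R\cap\{0<x_1<1,\ |x''|<1\}},\qquad g=1_{R\cap\{4<x_1<5,\ |x''|<25\}}.$$
Then $\|f\|_{L^p}\le Cm^{-1/p}$ and $\|g\|\le Cm^{-1/2}$. For a large frequency $\lambda$, define
$$\beta(x)=1_{\{2<x_1<3\}}\sum_j1_{R_j}(x_1,x_2)\cos\big(\lambda(x_2-\theta_jx_1)\big).$$
The strips are disjoint there, so $|\beta|\le1$. Consider the three media $\sigma=M/3$, $k=\sigma(1+\iota\beta)$, with $\iota\in\{-1,0,1\}$.

Let $J_\iota$ be the value, in medium $\iota$, of one of the four quantities
$$\iint u\,dx\,d\mu,\qquad\iint u_N\,dx\,d\mu,\qquad\int gG,\qquad\int gG_N.$$
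By (2.1) and the Neumann series, $J_\iota=\int\exp(-\int_\Gamma a)\,dP(\Gamma)$. Here $P$ is a nonnegative measure on broken lines $\Gamma\subset D$, and it does not depend on $k$. Thus
$$\Delta J:=J_1+J_{-1}-2J_0=2\int e^{-2\sigma|\Gamma|}\Big(\cosh\Big(\sigma\int_\Gamma\beta\Big)-1\Big)dP.\tag{C.2}$$

For the two exact quantities, the directions of all legs are absolutely continuous with respect to $\mu$. So almost every $\Gamma$ has no leg in any of the planes $\omega_2=\theta_j\omega_1$. By the Riemann–Lebesgue lemma, $\int_\Gamma\beta\to0$ as $\lambda\to\infty$. The integrand in (C.2) is dominated by $e^{-\sigma|\Gamma|}$, which is integrable by Lemma A.1 with $k=0$. Hence $\Delta J\to0$.

For the two discrete quantities, we use that the integrand in (C.2) is nonnegative and keep only some broken lines. For each $j$, their first leg

- starts at a point with $0<x_1<1$, $|x_2-b_j(x_1)|<\delta/4$ and $|x''|<1$;
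- follows a node $\omega\in S_j$ of slope $\theta_j$;
- ends over $4<x_1<5$.

Such a leg has length at most $20$, stays over $R_j$, and ends where $g=1$. The integral of $\beta$ along it is exactly $\omega_1^{-1}\cos(\lambda(x_2-\theta_jx_1))$.

For $\int gG_N$, keep these single legs. For $\iint u_N$, append a second leg of length at most $1$. Its direction has law $\Phi(\cdot,\omega)\,d\mu$, so its contribution to $\int_\Gamma\beta$ tends to zero boundedly almost everywhere.

The starting points for each $j$ fill a volume $c\delta$, over which $\cos^2$ averages to $1/2$ in the limit. Using $\cosh y-1\ge y^2/2$ and (C.1), both discrete quantities satisfy
$$\liminf_{\lambda\to\infty}\Delta J\ge c\,\delta\sum_jW_j\ge c/n.$$

For large $\lambda$, one of the three media therefore has $|\iint(u_N-u)\,dx\,d\mu|\ge c/n$, and one has $|\int g(G_N-G)|\ge c/n$. Cauchy–Schwarz and the bounds on $\|f\|_{L^p}$ and $\|g\|$ finish the proof. ∎

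## Appendix D. Estimates on the generalization error

*Proof of Theorem 2.3.* (a) Let $w=U-u_N$. Integration along characteristics gives $w=A\sigma K_{\mu_N}w+r$ for every $\omega$. Here $r$ is the sum of $A\mathcal R(U)$ and the transported inflow values of $U$, so $\|r\|_\nu\le C\mathcal L_\nu(U)$ for $\nu=\mu$ and $\nu=\mu_N$. Lemma A.1 gives $\|w\|_{\mu_N}\le C\mathcal L_{\mu_N}(U)$. The equation for $w$ then gives $\|w\|_\mu\le C\|w\|_{\mu_N}+\|r\|_\mu$. Adding Theorem 2.1 yields (2.3).

(b) We have $u_N=Aq$ with $q=\sum_lY_l(\omega)q_l(x)$ and $q_l\in L^2(D)$. Approximate each $q_l$ by a function in $C_c^\infty(D)$, obtaining $\tilde q$. Then approximate $a$ in $L^2$ by a smooth $\tilde a$ with values in $[0,M]$.

Formula (2.1) with these data defines a smooth function $\tilde U$. By convexity, it vanishes on the inflow boundary. Moreover,
$$\omega\cdot\nabla\tilde U+a\tilde U-q=(a-\tilde a)\tilde U+\tilde q-q.$$
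The right side, and hence also $\tilde U-Aq$, can be made arbitrarily small in $L^2(dx\,d(\mu+\mu_N))$. So both losses can be made arbitrarily small. Finally, tanh networks approximate smooth functions in $C^1$ on compact sets [16, Theorem 4.1], and the losses are continuous in that norm.

(c) Repeat the construction with $q=f$. Multiply $\tilde U$ by a smooth function $\chi(\omega)\in[0,1]$ that vanishes at the nodes and equals $1$ outside a set of small $\mu$-measure. Then $K_{\mu_N}(\chi\tilde U)=0$, and
$$\mathcal R(\chi\tilde U)=\chi(\omega\cdot\nabla\tilde U+a\tilde U)-f.$$
Thus $\mathcal L_\mu(\chi\tilde U)$ and $\|\chi\tilde U-Af\|_\mu$ can both be made arbitrarily small. Approximate by networks as in (b). ∎
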